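\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Exactly Optimal Locally Private Distribution Estimation with $O(1+\epsilon)$ Expected Bits for Every Alphabet Size via Shared Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a distribution on $v$ symbols under $\epsilon$-local differential privacy with shared randomness. Nam, Park, and Lee attained the exactly optimal privacy-utility trade-off (PUT) with uncoded messages of $\log(v/\gcd(v,k^*))$ bits, where $k^*\approx v/(e^\epsilon+1)$ is the optimal block size. This cost can be as large as $\log v$. We show that the growth in $v$ disappears when messages are variable-length coded. For every $v$ and $\epsilon$, we construct an exactly PUT-optimal scheme whose expected message length is at most $\log(v/k^*)+4k^*/v\le\epsilon\log e+3$ bits for every input. Rounding to a prefix-free code adds less than one bit.

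We also prove a converse when $k^*$ is unique, which excludes finitely many $\epsilon$ for each $v$. The minimum cost is $\log(v/k^*)$ if $k^*$ divides $v$. Otherwise it exceeds this value by at least $\frac32k^*/v$, and the constant $\frac32$ is sharp. Finally, we show that there exist exactly PUT-optimal schemes of nearly minimum cost whose shared randomness has entropy $\log v+O(1+\epsilon)$, which is optimal up to the additive term.
\end{abstract}

\section{Introduction}
Local differential privacy (LDP) protects clients from an untrusted server by requiring each report to be randomized before it is sent \cite{kasi,duchi}. The randomization increases the estimation error, and the smallest error compatible with a privacy budget $\epsilon$ is the optimal privacy-utility trade-off (PUT). For a distribution on $v$ symbols and the mean squared error, the subset selection (SS) scheme \cite{ye18} attains the optimal leading constant \cite{ye19}. Its report is a subset of size $k^*\approx v/(e^\epsilon+1)$, which takes $\Theta(v)$ bits for fixed $\epsilon$.

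Several works shorten the report while keeping the exact constant. Without shared randomness, about $\log v$ bits are necessary \cite{acharya}. Block design schemes attain this cost when a suitable symmetric design exists \cite{park}, and Pan's weighted version of SS needs at most $\log(v(v-1)/2+1)$ bits \cite{pan}. Gentle \cite{gentle} studied the necessity of the design structure.

With shared randomness, Nam, Park, and Lee \cite{nam} split the outputs of SS into resolution classes and let the shared randomness select the class. Their cost is $\log(v/\gcd(v,k^*))$ bits, which they proved to be the minimum over PUT-optimal resolutions of block design schemes. It equals $\log v$ whenever $v$ and $k^*$ are coprime. For example, at high privacy it is one bit for even $v$ and $\log v$ bits for odd $v$. They asked for the minimum cost of the optimal PUT, and expected one bit to suffice in the odd case too. The one-bit PUT found in \cite{onebit} rules this out for binary messages, but does not tell how many bits are needed.

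Costs of $O(1+\epsilon)$ bits have been obtained for all $v$ by giving up exactness. The scheme of \cite{chen} is order-optimal, and that of \cite{shah} approximates SS. The closest work to ours that uses variable-length messages is the Poisson private representation \cite{ppr}. It reproduces the output distribution of any mechanism exactly, but its privacy guarantee against the server has a budget of more than $2\epsilon$.

In this paper, we keep both the privacy budget and the error of SS unchanged, and bound the cost independently of $v$. We relax one convention of \cite{nam}, where messages are uncoded because the data distribution is unknown. We allow variable-length coding and charge the expected length for the worst input, so no knowledge of the distribution is needed. Coding alone gains nothing for the resolutions of \cite{nam}, whose messages are uniform under the uniform input. The gain comes from resolution classes with very unequal weights. Our results are as follows.
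\begin{itemize}
\item For every $(v,\epsilon)$, an explicit scheme attains the optimal PUT with cost at most $\log(v/k^*)+4k^*/v$ (Theorem~\ref{thm:main}). For $v=10001$ and $\epsilon=\ln3$, this is less than $3.01$ bits, compared with $13.29$ bits in \cite{nam}.
\item If $k^*$ is unique and does not divide $v$, every PUT-optimal mechanism has cost at least $\log(v/k^*)+\frac32k^*/v$ (Theorem~\ref{thm:main}). For odd $v$ at high privacy, the minimum lies between $2-\log(1+1/v)$ and $3$ bits (Corollary~\ref{cor:odd}).
\item At the price of $k^*/v$ additional bits, the entropy of the shared randomness can be reduced to $\log v+O(1+\epsilon)$, and $\log v-O(1+\epsilon)$ is then necessary (Corollary~\ref{cor:both}). The resolutions of SS in \cite{nam} use $\Theta(v)$ bits for fixed $\epsilon$. This result is an existence statement.
\end{itemize}

Sections~\ref{sec:form} and~\ref{sec:pre} give the model and the known results that we use. Section~\ref{sec:class} reduces the problem to an entropy minimization, which Section~\ref{sec:cost} analyzes. Section~\ref{sec:rand} treats the shared randomness, and Section~\ref{sec:conc} concludes.

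\section{Problem Formulation}\label{sec:form}
\subsection{Notations}
We put $[a:b]=\{a,\dots,b\}$ and $\X=[1:v]$ with $v\ge2$. The logarithm $\log$ and the entropy $H$ are in bits. The vector $\one_S\in\mathbb R^v$ is the indicator of $S\subset\X$, and $\one=\one_\X$. For symmetric matrices, $\|A\|$ is the operator norm, $\langle A,B\rangle=\Tr(AB)$, and $\preceq$ is the positive semidefinite order.

\subsection{System model}
Apart from the cost, the model is that of \cite{nam}. Clients $i\in[1:n]$ hold i.i.d.\ data $X_i\sim P_X$ on $\X$. Client $i$ shares $U_i\sim P_U$ with the server, where the $U_i$ are i.i.d.\ and independent of the data. The client reports $Y_i\sim Q(\cdot|U_i,X_i)$. All alphabets are finite, $P_U$ has full support, and $\mathcal Y_u$ is the set of reports that are possible given $U=u$. The \textbf{mechanism} $(P_U,Q)$ does not depend on $n$. It must satisfy $\epsilon$-LDP, $\epsilon>0$, for every value of the shared randomness:
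\begin{equation}
Q(y|u,x)\le e^\epsilon Q(y|u,x')\quad\text{for all }u,y,x,x'.
\end{equation}
An estimator $\hat P_n$ is a function of all the pairs $(U_i,Y_i)$, and its loss is $L_n=\sup_{P_X}\E\|\hat P_n-P_X\|_2^2$. Let
\begin{equation}
F(k)=\frac{vk(v-k)(e^\epsilon-1)^2}{(ke^\epsilon+v-k)^2},
\end{equation}
and let $k^*$ be any maximizer of $F$ over $[0:v]$. The optimal value of $\lim nL_n$ is $(v-1)^2/F(k^*)$, with or without shared randomness \cite{ye19,nam}.

\begin{definition}
A mechanism is \textbf{PUT-optimal} if it admits estimators with $\limsup_n nL_n\le(v-1)^2/F(k^*)$.
\end{definition}

\begin{definition}
A \textbf{length function} assigns real numbers $\ell_u(y)$ such that $\sum_{y\in\mathcal Y_u}2^{-\ell_u(y)}\le1$ for every $u$. The \textbf{communication cost} of a mechanism with a length function is
\begin{equation}
C=\max_{x\in\X}\E[\ell_U(Y)\mid X=x].
\end{equation}
The infimum of $C$ over PUT-optimal mechanisms and length functions is denoted by $C^*(v,\epsilon)$.
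\end{definition}

\begin{remark}
The choice $\ell_u(y)=\log|\mathcal Y_u|$ gives the cost of \cite{nam}, which we call the \textbf{uncoded cost}. As there, we do not round lengths. By Kraft's inequality, a prefix-free code with lengths $\lceil\ell_u(y)\rceil$ exists, and its expected length is less than $C+1$ for every input. The codeword is a function of $(U,Y)$, so its length causes no additional privacy leakage.
\end{remark}

\section{Preliminaries}\label{sec:pre}
\subsection{Subset selection}
For $S\subset\X$, define
\begin{equation}
\rho^S=\frac{\one+(e^\epsilon-1)\one_S}{1+(e^\epsilon-1)|S|/v}.
\end{equation}
The entries of $\rho^S$ have mean one, and $\|\rho^S-\one\|_2^2=F(|S|)$. The SS with block size $k$ reports the $k$-set $S$ with probability $\rho^S(x)/\binom vk$.

\begin{lemma}[\cite{ye18,park}; see {\cite[Sec.~III-B]{nam}}]\label{lem:ss}
The SS with block size $k\in[1:v-1]$ has an unbiased estimator with $L_n=(v-1)^2/(nF(k))$. Its $x$-th coordinate is an affine function of the number of reported sets containing $x$. Moreover, $k$ maximizes $F$ if and only if
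\begin{equation}\label{eq:kopt}
\frac{(v-k)(v-k-1)}{k(k+1)}\le e^{2\epsilon}\le\frac{(v-k+1)(v-k)}{(k-1)k},
\end{equation}
where the right side is $\infty$ for $k=1$.
\end{lemma}

Hence, for each $v$, the maximizer $k^*$ is unique for all but finitely many $\epsilon$. The right inequality in \eqref{eq:kopt} gives $k^*\le v/2$. The left side is then at least $(v/k^*-2)^2/2$, so
\begin{equation}\label{eq:ratio}
2\le v/k^*\le2+\sqrt2\,e^\epsilon.
\end{equation}

\subsection{Two standard tools}
\begin{lemma}[Local asymptotic minimax bound {\cite[Thm.~8.11]{vdv}}]\label{lem:lam}
Consider a smooth family of positive distributions on a finite set, indexed by a Euclidean parameter $\theta$. If its Fisher information $\mathcal I$ at an interior point is nonsingular, then all estimators from $n$ i.i.d.\ samples satisfy
\[
\liminf_n\, n\sup_\theta\E\|\hat\theta_n-\theta\|_2^2\ge\Tr\mathcal I^{-1}.
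\]
\end{lemma}

The second tool extends the sparsification theorem of Batson, Spielman, and Srivastava \cite{bss} to matrices of any rank.

\begin{lemma}[\cite{dhs}]\label{lem:sparse}
There is an absolute constant $c$ with the following property. Let $B_1,\dots,B_N$ be positive semidefinite $d\times d$ matrices with sum $B$, and let $0<\eta<1$. Then there are $y_i\ge0$, at most $cd/\eta^2$ of them nonzero, with $B\preceq\sum_iy_iB_i\preceq(1+\eta)B$.
\end{lemma}

\section{Weighted Resolution Classes}\label{sec:class}
A resolution class in \cite{nam} is a family of blocks that covers all points equally often. We allow the blocks to carry weights.

\begin{definition}
A \textbf{weighted resolution class} with parameters $(v,k)$, or a \textbf{$(v,k)$-class}, is a distribution $w$ on the $k$-subsets of $\X$ such that $\sum_{S\ni x}w(S)=k/v$ for every $x$. The sets in its support are its blocks. The minimum of $H(w)$ over all $(v,k)$-classes is denoted by $h(v,k)$.
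\end{definition}

Every block has $w(S)\le k/v$. Therefore
\begin{equation}\label{eq:trivial}
h(v,k)\ge\log(v/k),
\end{equation}
and a partition of $\X$ gives equality when $k\mid v$.

\begin{example}\label{ex:73}
Let $(v,k)=(7,3)$. Give probability $2/7$ to each of $\{1,2,3\}$ and $\{4,5,6\}$, and probability $1/7$ to each of $\{1,4,7\}$, $\{2,5,7\}$, and $\{3,6,7\}$. Every point is covered with probability $3/7$. The entropy is $\log7-4/7$, whereas an unweighted class needs at least seven blocks.
\end{example}

Given $P_U$ and a $(v,k^*)$-class $w_u$ for each $u$, define
\begin{equation}\label{eq:mech}
Q(S|u,x)=w_u(S)\rho^S(x),\qquad\ell_u(S)=-\log w_u(S).
\end{equation}

\begin{lemma}\label{lem:suff}
Equation \eqref{eq:mech} defines an $\epsilon$-LDP mechanism. Suppose that under $\bar w=\sum_uP_U(u)w_u$, each pair of points lies in $S$ with the same probability as for a uniform $k^*$-set. Then the estimator of Lemma~\ref{lem:ss} has the same mean squared error as for SS, for every $n$ and $P_X$. In particular, the mechanism is PUT-optimal.
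\end{lemma}
\begin{IEEEproof}
The definition of a class gives $\sum_Sw_u(S)\rho^S=\one$, so $Q$ is a conditional distribution. The ratio of two entries of $\rho^S$ is at most $e^\epsilon$. The error in coordinate $x$ depends on the mechanism only through
\[
\Pr(x\in S\mid X=x')=\sum_S\bar w(S)\one_S(x)\rho^S(x'),\quad x'\in\X.
\]
These numbers are determined by the probabilities that $S\sim\bar w$ contains a given point or pair. They therefore agree with those of SS.
\end{IEEEproof}

The next lemma shows that weighted classes cannot be avoided. It is the equality case of the Fisher information argument of \cite{ye19}, with the staircase vectors of \cite{kairouz}. Similar characterizations appear in \cite{gentle,pan}. We include a proof of the form that we need.

\begin{lemma}\label{lem:nec}
Let $(P_U,Q)$ be PUT-optimal, and let $X$ be uniform.
\begin{enumerate}
\item For every $u$ and $y\in\mathcal Y_u$, we have $Q(y|u,\cdot)=\Pr(Y=y|U=u)\,\rho^{S}$ for a set $S=S(u,y)$ whose size maximizes $F$.
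\item For all $u,y$, we have $\Pr(U=u,Y=y)\le1/(v-1)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For $z=(u,y)$ with $y\in\mathcal Y_u$, let $m_z=\Pr(U=u,Y=y)>0$, and write $P_U(u)Q(y|u,\cdot)=m_z\rho_z$. By LDP, a positive multiple of $\rho_z$ lies in the cube $[1,e^\epsilon]^v$. So $\rho_z$ is a nonnegative combination of the vectors $\rho^S$. All these vectors have mean one, so the combination is convex. Strict convexity gives
\begin{equation}\label{eq:vertex}
\|\rho_z-\one\|_2^2\le F(k^*),
\end{equation}
with equality only if $\rho_z=\rho^S$ and $|S|$ maximizes $F$.

If $P_X=\one/v+\theta$ with $\theta\perp\one$, then $z$ has probability $m_z(1+(\rho_z-\one)^\top\theta)$. The Fisher information at $\theta=0$ is the operator
\[
\mathcal I=\sum_zm_z(\rho_z-\one)(\rho_z-\one)^\top
\]
on $\one^\perp$. It is nonsingular, since otherwise two input distributions would give the same observations and $L_n$ would not tend to zero. By Lemma~\ref{lem:lam}, the inequality of arithmetic and harmonic means, and \eqref{eq:vertex},
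\[
\frac{(v-1)^2}{F(k^*)}\ge\Tr\mathcal I^{-1}\ge\frac{(v-1)^2}{\Tr\mathcal I}\ge\frac{(v-1)^2}{F(k^*)}.
\]
Thus \eqref{eq:vertex} is an equality for every $z$, which proves the first claim. Also, every eigenvalue of $\mathcal I$ equals $F(k^*)/(v-1)$. The summand indexed by $z$ has norm $m_zF(k^*)$, which cannot exceed this eigenvalue. This proves the second claim.
\end{IEEEproof}

For a class $w$ and a permutation $\sigma$ of $\X$, let $w^\sigma$ be the law of $\sigma(S)$ for $S\sim w$. When $w^\sigma$ is used in \eqref{eq:mech}, the expected length for input $x$ is
\begin{equation}\label{eq:csigma}
c_\sigma(x)=\sum_Sw(S)\,\rho^S(\sigma^{-1}(x))\log\frac1{w(S)}.
\end{equation}

\begin{proposition}\label{prop:reduce}
For every $(v,\epsilon)$, there is a PUT-optimal mechanism with cost $h(v,k^*)$. If $k^*$ is unique, then $C^*(v,\epsilon)=h(v,k^*)$.
\end{proposition}
\begin{IEEEproof}
Take any $(v,k^*)$-class $w$. Let $U=\sigma$ be a uniform permutation, and use $w^\sigma$ in \eqref{eq:mech}. Then $\bar w$ is uniform, so Lemma~\ref{lem:suff} applies. Since $\sigma^{-1}(x)$ is uniform and $\rho^S$ has mean one, $\E c_\sigma(x)=H(w)$ for every $x$. Minimizing over $w$ gives the first claim.

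Conversely, consider a PUT-optimal mechanism with uniform $X$. The maximum over inputs is at least the average, so Gibbs' inequality gives
\begin{equation}\label{eq:gibbs}
C\ge H(Y|U).
\end{equation}
Let $w_u$ be the law of $S(u,Y)$ given $U=u$. If $k^*$ is unique, all its sets have size $k^*$. Summing the identity in Lemma~\ref{lem:nec} over $y$ gives $\sum_Sw_u(S)\rho^S=\one$, so $w_u$ is a $(v,k^*)$-class. Hence $H(Y|U=u)\ge H(w_u)\ge h(v,k^*)$ for every $u$.
\end{IEEEproof}

\section{The Minimum Communication Cost}\label{sec:cost}
Our first main result determines $C^*$ up to a constant factor in its second-order term.

\begin{theorem}\label{thm:main}
For every $v\ge2$ and $\epsilon>0$,
\begin{equation}\label{eq:upper}
C^*(v,\epsilon)\le\log\frac v{k^*}+\frac{4k^*}v\le\epsilon\log e+3.
\end{equation}
Suppose in addition that $k^*$ is unique. If $k^*\mid v$, then $C^*(v,\epsilon)=\log(v/k^*)$. If $k^*\nmid v$, then
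\begin{equation}\label{eq:lower}
C^*(v,\epsilon)\ge\log\frac v{k^*}+\frac{3k^*}{2v},
\end{equation}
with equality when $2v/k^*$ is an odd integer.
\end{theorem}

For the case raised at the end of \cite{nam}, a separate argument improves the lower bound for large $v$.

\begin{corollary}\label{cor:odd}
Let $v\ge5$ be odd and $0<\epsilon<\frac12\ln\frac{(v+1)(v+3)}{(v-1)(v-3)}$. Then
\[
2-\log(1+1/v)\le C^*(v,\epsilon)\le3.
\]
\end{corollary}

\begin{remark}
Coding is essential for a bound independent of $v$. Suppose that a $(v,k)$-class has blocks $S_1,\dots,S_m$. Then $\sum_jt_j\one_{S_j}=\one$ is solvable, and every real solution has $\sum_jt_j=v/k$. Cramer's rule gives a solution with a common denominator at most $m!$, so $k/\gcd(v,k)\le m!$. Thus, for unique $k^*$, the uncoded cost of a PUT-optimal mechanism tends to infinity with $k^*/\gcd(v,k^*)$.
\end{remark}

For the proofs, we rescale the weights. A \textbf{$(v,k)$-cover} is a finite list of $k$-subsets of a $v$-set, with positive weights $t_j$, such that the weights of the blocks containing any point sum to one. Its \textbf{ratio} is $r=v/k=\sum_jt_j$. Its \textbf{excess} is
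\[
\Phi=\sum_jf(t_j),\qquad f(t)=t\log(1/t).
\]
Since $f(a+b)\le f(a)+f(b)$, merging repeated blocks does not increase the excess. Covers without repeated blocks correspond to classes through $w=t/r$, and then
\begin{equation}\label{eq:excess}
H(w)=\log r+\Phi/r.
\end{equation}
Multiplying all the weights by $s>0$ gives
\begin{equation}\label{eq:scale}
\sum_jf(st_j)=s\Phi+sr\log(1/s).
\end{equation}
We also use
\begin{equation}\label{eq:three}
\log r+4/r\le3\quad\text{for }2\le r\le4.
\end{equation}
This holds because the left side is convex in $\log r$ and equals $3$ at both endpoints.

\subsection{A recursive construction}
Each step of the construction places one or two blocks and leaves a smaller covering problem. The step is chosen so that the new ratio is at least $3/2$, and is at most $4$ whenever the weights are rescaled.

\begin{proposition}\label{prop:upper}
If $v/k\ge3/2$, there is a $(v,k)$-cover with excess at most $4$.
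\end{proposition}
\begin{IEEEproof}
We use induction on $v$, for all $k$ simultaneously. If $k\mid v$, a partition has excess zero. This includes the smallest case $v=2$. Otherwise, one of the following three cases applies to $r=v/k$. Each uses a cover on fewer points with ratio $r'\ge3/2$ and excess $\Phi'\le4$.

\emph{Case 1: $r\ge5/2$.} Take one block with weight one, and a $(v-k,k)$-cover of the other points. Then $r'=r-1$ and $\Phi=\Phi'\le4$.

\emph{Case 2: $3/2\le r\le7/4$ or $2<r<5/2$.} Let $m=\lfloor r\rfloor\in\{1,2\}$. Choose $m$ disjoint blocks, and let $W$ be their union. Take a cover of $W$ with block size $k'=(m+1)k-v$. Its ratio is
\[
r'=\frac{m}{m+1-r}\in[2,4].
\]
Enlarge each of its blocks by $\X\setminus W$, which gives size $k'+v-mk=k$, and divide its weights by $r'$. Each point outside $W$ now has total weight one, and each point of $W$ has total weight $1/r'$. We complete the cover by giving weight $1-1/r'$ to each of the $m$ disjoint blocks. Since $f\le1/2$ on $[1/2,1]$, \eqref{eq:scale} and \eqref{eq:three} give
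\[
\Phi=mf(1-1/r')+\log r'+\Phi'/r'\le1+3.
\]

\emph{Case 3: $7/4<r<2$.} Choose two blocks whose union is $\X$, and give each weight $1/2$. Their $2k-v>0$ common points have total weight one. The other $2(v-k)$ points have total weight $1/2$. Take a cover of these other points with block size $k$, and halve its weights. Its ratio is $r'=2r-2\in(3/2,2)$. By \eqref{eq:scale},
\[
\Phi=1+\Phi'/2+r'/2\le4.
\]
This completes the induction.
\end{IEEEproof}

Example~\ref{ex:73} is one application of Case 2. Each step removes at least one point and adds at most two blocks. Hence the class has at most $2v$ blocks and is found in time polynomial in $v$. Together with a shared uniform permutation, it gives an explicit mechanism that attains \eqref{eq:upper}.

\subsection{The converse}
One might expect the excess to be small when $v/k$ is close to an integer. The next result shows that a single leftover point already forces a constant excess.

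\begin{proposition}\label{prop:lower}
If $k\nmid v$, every $(v,k)$-cover has excess at least $3/2$.
\end{proposition}
\begin{IEEEproof}
We may assume that the blocks are distinct. Blocks of weight greater than $1/2$ are pairwise disjoint. Since $k\nmid v$, some point $x$ lies in none of them. Let $A$ and $B$ be the two heaviest blocks containing $x$, with weights $a$ and $b$, so that $b\le a\le1/2$. The blocks containing $x$ contribute at least
\[
a\log(1/a)+(1-a)\log(1/b)
\]
to the excess.

Choose $x'\in A\setminus B$. Let $s$ be the total weight of the blocks that contain $x'$ but not $x$. It equals the total weight of the blocks that contain $x$ but not $x'$. These include $B$ and exclude $A$, so $b\le s\le1-a$. By subadditivity, the blocks containing $x'$ but not $x$ contribute at least $f(s)$. Since $f$ is concave with $f(0)=f(1)=0$ and $f(1/2)=1/2$, we have $f(s)\ge\min\{s,1-s\}\ge b$. Therefore
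\[
\Phi\ge a\log(1/a)+(1-a)\log(1/b)+b.
\]
The right side decreases in $b$ on $(0,a]$, because $(1-a)/b\ge1$. It is thus at least $\log(1/a)+a$, which is at least $3/2$ for $a\le1/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Put $r=v/k^*\ge2$. The first inequality in \eqref{eq:upper} follows from Propositions~\ref{prop:reduce} and~\ref{prop:upper} and \eqref{eq:excess}. For $r\le4$, the second follows from \eqref{eq:three}. For $r>4$, \eqref{eq:ratio} gives
\[
\log r+4/r\le\log\big((2+\sqrt2)e^\epsilon\big)+1<\epsilon\log e+3.
\]
If $k^*$ is unique, then $C^*=h(v,k^*)$. The case $k^*\mid v$ follows from \eqref{eq:trivial}, and \eqref{eq:lower} follows from Proposition~\ref{prop:lower}.

Finally, suppose that $2r$ is an odd integer, so that $k^*$ is even. Cover all but $3k^*/2$ points by disjoint blocks of weight one. Split the remaining points into three equal parts, and give weight $1/2$ to each union of two parts. This cover has excess $3/2$.
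\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:odd}]
By \eqref{eq:kopt}, $k^*=(v-1)/2$ is the unique maximizer. The upper bound follows from \eqref{eq:upper} and \eqref{eq:three}.

Let $w_1\ge w_2\ge\cdots$ be the probabilities in a $(v,k^*)$-class. Put $s=1-k^*/v\in(1/2,2/3)$, so that $w_1\le1-s$. The two heaviest blocks miss a common point, which is covered with probability $1-s$. Hence $w_1+w_2\le s$.

We claim that $\sum_jw_j^2\le s/2$. This is clear if $w_1\le s/2$. Otherwise,
\[
\sum_jw_j^2\le w_1^2+(1-w_1)(s-w_1).
\]
The right side is convex in $w_1$. It equals $s/2$ at $w_1=s/2$, and it equals $s/2+(2s-1)(3s-2)/2\le s/2$ at $w_1=1-s$. This proves the claim. By Jensen's inequality,
\[
H(w)\ge-\log\sum_jw_j^2\ge\log(2/s)=2-\log(1+1/v).
\]
Proposition~\ref{prop:reduce} completes the proof.
\end{IEEEproof}

\section{The Amount of Shared Randomness}\label{sec:rand}
A uniform permutation has entropy $\Theta(v\log v)$. If the server sends $U$ to the client, then $H(P_U)$ is, within one bit, the expected length of that message. Our second main result shows that a random permutation of much lower entropy still gives the exact PUT.

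\begin{theorem}\label{thm:rand}
There is an absolute constant $c_0$ such that the following holds for all $(v,\epsilon)$. Let $w$ be a $(v,k^*)$-class with entropy $h$, and let $0<\gamma\le1$. Then there is a PUT-optimal mechanism of the form \eqref{eq:mech}, all of whose classes are relabelings $w^\sigma$, with
\begin{align}
C&\le(1+\gamma)h,\\
H(P_U)&\le\log v+8h+2\log(1/\gamma)+c_0.\label{eq:rand}
\end{align}
Conversely, every PUT-optimal mechanism satisfies
\begin{equation}\label{eq:sum}
C+H(P_U)\ge\log(v-1).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:both}
There is an absolute constant $c_1$ such that, for every $(v,\epsilon)$, some PUT-optimal mechanism has
\[
C\le\log\frac v{k^*}+\frac{5k^*}v,\qquad H(P_U)\le\log v+18\epsilon+c_1.
\]
Every PUT-optimal mechanism that obeys this bound on $C$ has $H(P_U)\ge\log v-\epsilon\log e-5$.
\end{corollary}
\begin{IEEEproof}
Use the class of Proposition~\ref{prop:upper} and $\gamma=k^*/(vh)$. By \eqref{eq:trivial}, we have $h\ge1$ and $\log(1/\gamma)\le h+\log h\le2h$. By \eqref{eq:upper}, we have $12h\le18\epsilon+36$. This gives the upper bounds. The lower bound follows from \eqref{eq:sum} and $C\le\epsilon\log e+7/2$.
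\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:rand} also applies to uncoded messages. If $w$ is uniform on its blocks, the uncoded cost is exactly $h$, and we may take $\gamma=1$. For example, let $v\ge4$ be even and $\epsilon\le\frac12\ln\frac{v+2}{v-2}$, so that $k^*=v/2$ is optimal. Then one-bit messages attain the optimal PUT with $H(P_U)\le\log v+c_0+8$. The one-bit scheme with $H(P_U)=\log(v-1)$ in \cite{nam} requires a Hadamard matrix of order $v$.
\end{remark}

Fix $w$, and put $p=k^*/v$ and $\mu=\max_Sw(S)$. Then
\begin{equation}\label{eq:mu}
2^{-h}\le\mu\le p\le1/2.
\end{equation}
For a permutation $\sigma$, define the covariance matrix
\[
G_\sigma=\sum_Sw^\sigma(S)(\one_S-p\one)(\one_S-p\one)^\top.
\]
For a distribution $\nu$ on permutations, let $G(\nu)$ and $c(\nu)$ be the averages of $G_\sigma$ and of the vector $c_\sigma$ in \eqref{eq:csigma}. The uniform distribution gives $c(\nu)=h\one$ and the matrix
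\[
\bar G=\frac{p(1-p)v}{v-1}\Big(I-\frac1v\one\one^\top\Big),\qquad\|\bar G\|\le\frac12.
\]
Put $D(\nu)=G(\nu)-\bar G$. By Lemma~\ref{lem:suff}, the choice $P_U=\nu$ is PUT-optimal if $D(\nu)=0$.

Every $G_\sigma$ has diagonal entries $p(1-p)$ and zero row sums. Thus $D(\nu)$ belongs to the space $\mathcal D$ of symmetric matrices with zero diagonal and zero row sums. The next lemma, proved in the appendix, says that the matrices $D(\nu)$ fill a ball in $\mathcal D$ whose radius does not depend on $v$.

\begin{lemma}\label{lem:ball}
Suppose that $\mu^3v\ge2^{16}$, and put $\kappa=\mu^3/60$. For every $M\in\mathcal D$ with $\|M\|\le\kappa$, there is a distribution $\nu$ with $D(\nu)=M$.
\end{lemma}

Sparsifying the uniform distribution leaves a small error in the covariance. By Lemma~\ref{lem:ball}, a second distribution, used with small probability, cancels this error. We sparsify the second distribution in turn and continue, as in the usual proof of the open mapping theorem.

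\begin{IEEEproof}[Proof of Theorem~\ref{thm:rand}]
For \eqref{eq:sum}, let $X$ be uniform. By \eqref{eq:gibbs} and the second claim of Lemma~\ref{lem:nec}, we have $C+H(P_U)\ge H(U,Y)\ge\log(v-1)$.

For achievability, suppose first that $\mu^3v<2^{16}$. The off-diagonal entries of $G_\sigma$ and the entries of $c_\sigma$ form a vector of dimension $v(v+1)/2$. By Carath\'eodory's theorem, some $\nu$ supported on at most $v(v+1)/2+1\le v^2$ permutations has $D(\nu)=0$ and $c(\nu)=h\one$. By \eqref{eq:mu}, its entropy is at most $2\log v\le\log v+3h+16$, as required.

Now suppose that $\mu^3v\ge2^{16}$, and put
\[
\delta=\gamma p/2,\qquad\eta=\kappa\delta,\qquad L=\lceil2\log v\rceil.
\]

\emph{Step 1: Sparsification.} Let $\nu$ satisfy $\|D(\nu)\|\le\kappa$, so that $\|G(\nu)\|\le1$. Apply Lemma~\ref{lem:sparse} to the block diagonal matrices
\[
\nu(\sigma)\big(G_\sigma\oplus\operatorname{diag}(c_\sigma)\oplus1\big)
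\]
of order $2v+1$. The last block shows that the new weights $y_\sigma\nu(\sigma)$ have their sum in $[1,1+\eta]$. Normalizing them gives a distribution $\nu'$ on at most $c(2v+1)/\eta^2$ permutations. It satisfies $(1+\eta)^{-1}G(\nu)\preceq G(\nu')\preceq(1+\eta)G(\nu)$, and likewise for the middle block. Hence
\begin{equation}\label{eq:approx}
\|D(\nu')-D(\nu)\|\le\eta,\qquad c(\nu')\le(1+\eta)c(\nu),
\end{equation}
where the second inequality is entrywise.

\emph{Step 2: Cancellation.} Let $\nu_0$ be uniform. Given $\nu_j$ with $\|D(\nu_j)\|\le\kappa$, obtain $\nu_j'$ from Step 1. The matrix $(D(\nu_j)-D(\nu_j'))/\delta$ lies in $\mathcal D$ and has norm at most $\eta/\delta=\kappa$. By Lemma~\ref{lem:ball}, it equals $D(\nu_{j+1})$ for some $\nu_{j+1}$. Define
\[
P_U=\frac1Z\Big(\sum_{j=0}^{L-1}\delta^j\nu_j'+\delta^L\nu_L\Big),\qquad Z=\sum_{j=0}^L\delta^j.
\]
Since $D(\nu_j')=D(\nu_j)-\delta D(\nu_{j+1})$, the sum telescopes to $D(P_U)=D(\nu_0)/Z=0$. So the mechanism is PUT-optimal.

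\emph{Step 3: The two costs.} Let $J\in[0:L]$ index the component of the mixture $P_U$. Then $\Pr(J\ge j)\le\delta^j$. Since $\rho^S(x)\le1/p$, we have $c_\sigma(x)\le h/p$ for all $\sigma$ and $x$. Using \eqref{eq:approx} for the component $J=0$, we obtain
\[
C\le(1+\eta)h+\delta h/p\le(1+\gamma)h.
\]
The lengths $j+1$ satisfy Kraft's inequality, so $H(J)\le\E[J+1]\le2$. The last component has probability at most $v^{-2}$ and entropy at most $\log v!\le v^2$. Therefore
\[
H(P_U)\le H(J)+H(U|J)\le3+\log\frac{c(2v+1)}{\eta^2}.
\]
By \eqref{eq:mu}, $\eta=\gamma p\mu^3/120\ge\gamma2^{-4h}/120$. This gives \eqref{eq:rand}.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}
With shared randomness and variable-length messages, the exactly optimal PUT costs at most $\epsilon\log e+3$ expected bits on every alphabet. When $k^*$ is unique, its failure to divide $v$ adds $\Theta(k^*/v)$ bits to $\log(v/k^*)$. For resolutions of block design schemes, it can add as much as $\log k^*$ bits. Moreover, shared randomness of entropy $\log v+O(1+\epsilon)$ suffices for nearly the minimum cost.

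Three questions remain. First, the constant $4$ in Theorem~\ref{thm:main} is not claimed to be sharp, and the exact value in Corollary~\ref{cor:odd} is undetermined. Second, the proof of Theorem~\ref{thm:rand} gives no polynomial-time construction of $P_U$. Third, our bounds on $H(P_U)$ differ by $O(1+\epsilon)$, and the correct dependence on $\epsilon$ is unknown.

\appendix
The proof uses the sine substitution from Krivine's proof of Grothendieck's inequality; see \cite{alon}. We need three standard facts.
\begin{itemize}
\item Standard jointly Gaussian variables $g,g'$ with correlation $a$ satisfy $\E[\operatorname{sgn}(g)\operatorname{sgn}(g')]=\frac2\pi\arcsin a$ \cite{alon}.
\item The entrywise product of matrices satisfies $\|A\circ B\|\le\|A\|\|B\|$ \cite[Thm.~5.5.1]{horn}.
\item A $K$-Lipschitz function of a standard Gaussian vector falls at least $t>0$ below its mean with probability at most $e^{-t^2/(2K^2)}$ \cite[Thm.~5.6]{blm}.
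\end{itemize}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:ball}]
For nonzero $A\in\mathcal D$, let
\[
N(A)=\max\{\langle A,M\rangle:M\in\mathcal D,\ \|M\|\le1\}.
\]
Taking $M=A/\|A\|$ shows that $N(A)\ge\|A\|$. The matrices $D(\nu)$ form a compact convex subset of $\mathcal D$, and $\langle A,\bar G\rangle=0$. By the separating hyperplane theorem, it suffices to find, for each such $A$, a random permutation $\sigma$ with
\begin{equation}\label{eq:goal}
\E\langle A,G_\sigma\rangle\ge\kappa N(A).
\end{equation}
Put $q(T)=\one_T^\top A\one_T$ for $T\subset\X$. Since $A\one=0$, we have $\langle A,G_\sigma\rangle=\sum_Sw^\sigma(S)q(S)$. Call $T$ \emph{balanced} if $v/4\le|T|\le3v/4$.

\emph{Step 1: A random set with large $q$.} Let $M$ attain $N(A)$, and define $\Gamma=I+(\sin(M_{xx'}/4))_{x,x'}$. Expanding the sine in entrywise powers gives $\|\Gamma-I\|\le\sinh(1/4)<1$. So $\Gamma$ is a covariance matrix with unit diagonal and $\|\Gamma\|\le2$.

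Let $g\sim\mathcal N(0,\Gamma)$, $s_x=\operatorname{sgn}(g_x)$, and $T=\{x:g_x>0\}$. Since $|M_{xx'}|\le1$, we have $\E[s_xs_{x'}]=M_{xx'}/(2\pi)$ for $x\ne x'$. Also $q(T)=s^\top As/4$. Hence
\[
\E q(T)=\frac{N(A)}{8\pi},\qquad|q(T)|\le\frac v4N(A).
\]
Let $\phi(t)=\min\{\max\{t,0\},1\}$. Then $|T|\ge\sum_x\phi(g_x)$, and
\[
\E\phi(g_x)=\frac{1-e^{-1/2}}{\sqrt{2\pi}}+\Pr(g_x>1)>0.3.
\]
The sum $\sum_x\phi(g_x)$ is a $\sqrt{2v}$-Lipschitz function of the standard Gaussian vector $\Gamma^{-1/2}g$. Thus $\Pr(|T|<v/4)\le e^{-v/1600}$. By symmetry, the same bound holds for $\Pr(|T|>3v/4)$. Since $v\ge2^{16}$,
\begin{align}
\E[q(T);\,T\text{ balanced}]&\ge\Big(\frac1{8\pi}-\frac v2e^{-v/1600}\Big)N(A)\nonumber\\
&\ge N(A)/30.\label{eq:step1}
\end{align}

\emph{Step 2: Aligning the class with $T$.} Fix a balanced $T$, and put $m=|T|$ and $m'=v-m$. Let $\tau$ be uniform among the permutations with $\tau(T)=T$. The sums of the entries of $A$ over $T\times T$, $T^c\times T^c$, and $T\times T^c$ are $q(T)$, $q(T)$, and $-q(T)$, respectively. Consider a set $S$ with $a=|S\cap T|$ and $a'=|S\setminus T|$. Since $A$ has zero diagonal, $\E q(\tau(S))=\beta(S)q(T)$, where
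\[
\beta(S)=\frac{a(a-1)}{m(m-1)}+\frac{a'(a'-1)}{m'(m'-1)}-\frac{2aa'}{mm'}.
\]
We have
\[
\frac{a(a-1)}{m(m-1)}=\frac{a^2}{m^2}-\frac{(a/m)(1-a/m)}{m-1}\ge\frac{a^2}{m^2}-\frac2v,
\]
and the same bound holds for $(a',m')$. Therefore
\[
\beta(S)\ge\Big(\frac am-\frac{a'}{m'}\Big)^2-\frac4v.
\]
Since $k^*\le v/2$, some permutation $\sigma_T$ maps a heaviest block of $w$ into the larger of $T$ and $T^c$. For the image of this block, the square above is at least $p^2$. It follows that $\E\langle A,G_{\tau\sigma_T}\rangle=b(T)q(T)$, where
\[
b(T)=\sum_Sw^{\sigma_T}(S)\beta(S)\ge\mu p^2-\frac4v\ge\frac{\mu^3}2.
\]

\emph{Step 3: The random permutation.} Draw $T$ as in Step 1. If $T$ is balanced, let $\sigma=\tau\sigma_T$ with probability $\mu^3/(2b(T))$. In all remaining cases, let $\sigma$ be an independent uniform permutation, which contributes $\langle A,\bar G\rangle=0$. By \eqref{eq:step1},
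\[
\E\langle A,G_\sigma\rangle=\frac{\mu^3}2\,\E[q(T);\,T\text{ balanced}]\ge\frac{\mu^3}{60}N(A).
\]
This is \eqref{eq:goal}.
\end{IEEEproof}

\end{document}
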